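# Prior Shift Replaces Labels: Minimax Estimation of Unknown Class Priors from Positive Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of class priors from $m$ labeled positives, an unlabeled source sample and $J\ge1$ unlabeled target samples with shifted priors, when none of the priors is known. We show that the shift is worth a definite number of labels. Let $S$ be the sum of the squared prior shifts over all target observations, and let
$$m^*=m+\frac{S^2}{S+J}.$$
In every model whose classes are separated by a kernel embedding, the minimax risk is a parametric term plus the minimax risk of the unshifted problem with $m^*$ positives, up to constants and a slight dilution of the positive class. We assume that the priors stay away from $0$ and $1$ and, if $J>1$, that the source sample is at least as large as the targets together. The optimal procedure adapts to the size of the shift. Consequently, with any nonzero shift and enough unlabeled data, accuracy $\epsilon$ requires only $O(\epsilon^{-2})$ labeled positives under irreducibility alone. Without a shift, no finite number suffices.

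## 1 INTRODUCTION

In Positive Unlabeled (PU) learning one observes examples from the positive class together with examples of unknown class (Elkan and Noto, 2008; Bekker and Davis, 2020). A register of diagnosed patients accompanied by a population survey is an instance. The proportion of positives among the unlabeled examples, called the class prior, is needed by most PU classifiers and is often of interest in itself.

Estimating it is a nonparametric problem. The prior is identified when the negative distribution is *irreducible*, that is, when it contains no positive component. Even then it can be estimated at no guaranteed rate (Blanchard et al., 2010). Stronger assumptions give rates, but the number of labeled positives required grows with the complexity of the model.

Mielniczuk, Rejchel and Teisseyre (2026) study PU data with a further unlabeled target sample, whose prior $\pi'$ differs from the source prior $\pi$. Their kernel estimator TCPU recovers $\pi'$ at a parametric rate if $\pi$ is known. In their experiments $\pi$ is unknown and is replaced by an estimate computed from the source data. This leaves open how accurately $\pi'$ can be estimated in that situation, and whether such a two-stage procedure is the right one.

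We answer both questions for arbitrary models. Let $r(M,N)$ be the minimax squared error for the prior in the ordinary PU problem, with $M$ positives and $N$ unlabeled observations. Suppose we have $m$ positives, $n$ source observations, $n'$ target observations and a shift of size $s$. In the sense of Theorem 2, the minimax squared error for $\pi'$ is of order
$$
\frac1m+\frac1{n'}+r\big(m+s^2\min(n,n'),\ \max(n,n')\big). \tag{1}
$$
Thus every $1/s^2$ pairs of unlabeled observations act as one more labeled positive. Real labels are indispensable only for the term $1/m$, which does not involve the complexity of the model. Estimating $\pi$ from the source data alone forfeits this gain.

We prove (1) as a special case of a result for many target samples, such as arise when prevalence is monitored over time. There a second regime appears. A target sample whose shift can be detected, $n's^2\ge1$, is worth about $n's^2$ positives. One whose shift is too small to detect is still worth about $(n's^2)^2$ positives, and in the worst case no procedure extracts more.

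## 2 LABEL SHIFT WITH UNKNOWN PRIORS

Let $P_+$ and $P_-$ be the class distributions on a measurable space $\mathcal X$. Put $P_t=tP_++(1-t)P_-$, and write $\mu u=\int u\,d\mu$. We observe the following independent i.i.d. samples:

- $m\ge2$ labeled positives from $P_+$;
- $n$ source observations from $P=P_\pi$;
- for each $j=1,\dots,J$, $n'\ge5$ target observations from $P'_j=P_{\pi'_j}$.

All distributions and priors are unknown. The priors lie in $[\tau,1-\tau]$ for a known $\tau\in(0,1/4]$. We assume that $n\ge Jn'$. For $J=1$ this is no restriction, because the two unlabeled samples can exchange roles and we estimate both priors.

Let $K$ be a measurable kernel with $K(x,x)\le1$, separable Reproducing Kernel Hilbert Space $\mathcal H$ and mean embedding $\Phi$ (Gretton et al., 2012). The separation of the classes is
$$\Delta=\|\Phi(P_+)-\Phi(P_-)\|_{\mathcal H}.$$

A *base estimator* is any family of measurable functions $T_{M,N}:\mathcal X^M\times\mathcal X^N\to[0,1]$, intended for $M$ positives and $N$ unlabeled observations. For $t>\pi$ we have $P=(\pi/t)P_t+(1-\pi/t)P_-$. So if $P_t$ is treated as the positive class, the prior becomes $\pi/t$. We put
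$$
\operatorname{err}_{M,N}(t)=\int (T_{M,N}-\pi/t)^2\,d\big(P_t^{\otimes M}\otimes P^{\otimes N}\big).
$$

A *model* $\mathcal M=(\mathcal P,\tau)$ consists of an arbitrary nonempty set $\mathcal P$ of pairs $(P_+,P_-)$ and the bound $\tau$. We use three minimax mean squared errors, each over all pairs in $\mathcal P$ and priors in $[\tau,1-\tau]$.

- $r_{\mathcal M}(M,N)$ is the risk for $\pi$ with $M$ positives, $N$ source observations and no targets. Non-integer sizes are rounded up.
- $R_{\mathcal M}(s)$ is the risk for $\pi$ with all the data above, over priors satisfying $J^{-1}\sum_j(\pi'_j-\pi)^2\ge s^2$.
- $R'_{\mathcal M}(s)$ is the corresponding risk for $\pi'_1$.

Finally, the *diluted model* is $\mathcal M^\circ=(\mathcal P^\circ,\tau/2)$, where
$$
\mathcal P^\circ=\{(P_t,P_-):\ (P_+,P_-)\in\mathcal P,\ 1-\tau/2\le t\le1\}.
$$
Dilution preserves irreducibility, which is the condition $\inf\{P_-(A)/P_+(A):P_+(A)>0\}=0$. In the anchor set and smoothness models of Section 5 it changes only constants.

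## 3 CLASS PRIOR ESTIMATION FOR SOURCE AND TARGET DATA

### 3.1 SHIP: an estimator based on shift-induced positives

Put $\gamma_j=(\pi'_j-\pi)/(1-\pi)$. The identity underlying TCPU can be written as
$$
P'_j-P=\gamma_j(P_+-P). \tag{2}
$$
Once the number $\gamma_j\ne0$ is known, (2) expresses $P_+$ through unlabeled distributions. Our estimator, called **SHIP** (**SH**ift-**I**nduced **P**ositives), extrapolates from $P$ almost as far as $P_+$ and applies a base estimator there. The first lemma shows how to correct for stopping short.

**Lemma 1.** *Let $\omega\in[1/2,1]$, $t=\pi+\omega(1-\pi)$ and $\psi(\kappa,\omega)=\omega\kappa/(1-\kappa+\omega\kappa)$. Then $P+\omega(P_+-P)=P_t$ and $\pi=\psi(\pi/t,\omega)$. Moreover, on $[0,1]\times[1/2,1]$,*
$$|\psi(\kappa,\omega)-\psi(\tilde\kappa,\tilde\omega)|\le2|\kappa-\tilde\kappa|+|\omega-\tilde\omega|.$$

*Proof.* The identities follow from $P_+-P=(1-\pi)(P_+-P_-)$ and $1-\pi/t=\omega(1-\pi)/t$. The denominator of $\psi$ is at least $\omega$. Hence $0\le\partial_\kappa\psi\le1/\omega\le2$ and $0\le\partial_\omega\psi\le\kappa(1-\kappa)/\omega^2\le1$. ∎

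Extrapolation uses negative weights, so it does not produce a sample from $P_t$. We use a substitute. A *virtual observation* is a random signed measure of total mass one, with a bounded number of atoms and bounded weights.

For a bounded function $T$ on $\mathcal X^M$ write $T(\mu_1,\dots,\mu_M)=\int T\,d\mu_1\cdots d\mu_M$. Given virtual observations $\xi_1,\dots,\xi_L$ with $L\ge M$, let
$$
U(T)=\frac{(L-M)!}{L!}\sum_{i_1,\dots,i_M\ \text{distinct}}T(\xi_{i_1},\dots,\xi_{i_M}). \tag{3}
$$
Single terms of (3) can be exponentially large. Nevertheless their average is about as accurate as $T$ computed from real observations.

**Lemma 2.** *Let $Q$ be a probability measure and $\nu$ a finite signed measure of total mass zero. Let $\xi_1,\dots,\xi_L$ be independent virtual observations with $\mathbb E\xi_i=Q+x_i\nu$, where $\sum_ix_i=0$. Suppose that for all bounded $u$ with $Qu=0$,*
$$\operatorname{Var}(\xi_iu)\le v_i\,Qu^2,\qquad(\nu u)^2\le Qu^2. \tag{4}$$
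*Let $V>0$ satisfy $\sum_i(v_i+x_i^2)\le LV$. If $M\le L$ and $110MV\le L$, then for every bounded $T$ on $\mathcal X^M$ and every real $\kappa$,*
$$\mathbb E\,(U(T)-\kappa)^2\le2\,Q^{\otimes M}(T-\kappa)^2 .$$

*Proof.* Symmetrizing $T$ leaves $U(T)$ unchanged and does not increase the right-hand side, so let $T$ be symmetric. Its Hoeffding decomposition is
$$T(y)=\sum_{B\subset\{1,\dots,M\}}T_{|B|}(y_B).$$
For $k\ge1$ the function $T_k$ is bounded and symmetric, and integrates to zero against $Q$ in each argument. With norms in $L^2(Q^{\otimes k})$, we have $\operatorname{Var}T=\sum_{k\ge1}\binom Mk\|T_k\|^2$. Since each $\xi_i$ has mass one,
$$
U(T)-T_0=\sum_{k=1}^M\frac{\binom Mk}{\binom Lk}Z_k,\qquad Z_k=\sum_{|I|=k}T_k(\xi_I).
$$

Write $\xi_i=Q+x_i\nu+\zeta_i$, where $\zeta_i$ is centered. Let $h_{l,A}$ be the coefficient of $z^l$ in $\prod_{i\notin A}(1+zx_i)$. Terms containing $Q$ vanish, so
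$$
Z_k=\sum_{|A|\le k}h_{k-|A|,A}\;T_k(\zeta_A,\nu,\dots,\nu).
$$
The summands are orthogonal, because the $\zeta_i$ are independent and centered. Applying (4) to one argument at a time gives
$$\mathbb E\,T_k(\zeta_A,\nu,\dots,\nu)^2\le\|T_k\|^2\prod_{i\in A}v_i.$$

For $|A|\le k$ we have $|\sum_{i\notin A}x_i|=|\sum_{i\in A}x_i|\le\sqrt{kLV}$. Thus on the complex circle $|z|^2=k/(LV)$,
$$
\prod_{i\notin A}|1+zx_i|^2\le\exp\Big(2\operatorname{Re}z\sum_{i\notin A}x_i+|z|^2\sum_ix_i^2\Big)\le e^{3k}.
$$
Cauchy's estimate yields $h_{l,A}^2\le e^{3k}(LV/k)^l$. Also $\sum_{|A|=j}\prod_{i\in A}v_i\le(LV)^j/j!$. Therefore
$$
\mathbb EZ_k^2\le\|T_k\|^2e^{3k}\Big(\frac{LV}k\Big)^k\sum_{j\le k}\frac{k^j}{j!}\le\|T_k\|^2(e^4V)^k\binom Lk .
$$
Now $\binom Mk/\binom Lk\le(M/L)^k$ and $e^4VM/L\le1/2$. By the Minkowski and Cauchy–Schwarz inequalities,
$$
\big(\mathbb E(U(T)-T_0)^2\big)^{1/2}\le\sum_{k\ge1}2^{-k/2}\binom Mk^{1/2}\|T_k\|\le(\operatorname{Var}T)^{1/2}.
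$$
The claim follows from $Q^{\otimes M}(T-\kappa)^2=\operatorname{Var}T+(T_0-\kappa)^2$. ∎

We can now define SHIP. Let $N=\lfloor n/5\rfloor$ and $\ell=\lfloor n'/5\rfloor$, so that $J\ell\le N$. Take five disjoint parts of size $N$ from the source sample, and three disjoint groups of size $\ell$ from each target sample. Match every target observation $X'$ in groups 1, 2, 3 with its own source observation $X$ from parts 2, 3, 4, respectively.

1. **Witness.** From the positives and source part 1 compute $\hat D=\Phi(\hat P_+)-\Phi(\hat P)$ and $f=\hat D/\|\hat D\|_{\mathcal H}^2$. Put $f=0$ if $\hat D=0$.

2. **Direction and size of the shift.** Let $w_j$ and $w'_j$ be the averages of $f(X')-f(X)$ over groups 1 and 2 of target $j$. Put $a=w/\|w\|\in\mathbb R^J$, taking a fixed unit vector if $w=0$, and
$$\hat g=\langle a,w'\rangle,\qquad \hat M=\big\lfloor10^{-4}\tau^2\ell\min(\hat g^2,J)\big\rfloor.$$

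3. **Source prior.** If $\hat M\le m$, let $\hat\pi$ be $T_{m,N}$ applied to the positives and source part 5. Otherwise put $\rho=1-\tau/4$, and turn each pair in group 3 of target $j$ into the virtual observation
$$\xi=\delta_X+\lambda_j(\delta_{X'}-\delta_X),\qquad\lambda_j=\rho Ja_j/\hat g.$$
Compute (3) from these $L=J\ell$ measures for the function $T_{\hat M,N}(\,\cdot\,,\text{source part 5})$. Clip the result to $[0,1]$, call it $\hat\kappa$, and set $\hat\pi=\psi(\hat\kappa,\rho)$.

4. **Target priors.** Let $\hat\pi'_j$ be $\hat\pi+w_j(1-\hat\pi)$, clipped to $[0,1]$.

**Remark 1.** Apart from sample splitting, step 4 is TCPU. When $\hat M>m$, the labeled positives enter only through their mean embedding and are never seen by the base estimator.

### 3.2 Non-asymptotic error bound and minimax risk

The first theorem holds separately for each distribution of the data. The proofs of the remaining results are in the supplement.

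**Theorem 1.** *Suppose that $\Delta>0$. Let*
$$S=n'\sum_j(\pi'_j-\pi)^2,\qquad m_\Delta=m+\frac{S^2}{S+J/\Delta^2}.$$
*There are $c,C>0$, depending only on $\tau$, such that for every base estimator and every $j$,*
$$
\mathbb E(\hat\pi-\pi)^2\le\frac C{\Delta^2}\Big(\frac1m+\frac1n\Big)+C\mathcal E,\qquad
\mathbb E(\hat\pi'_j-\pi'_j)^2\le\frac C{\Delta^2}\Big(\frac1m+\frac1{n'}\Big)+C\mathcal E,
$$
*where*
$$\mathcal E=\sup\{\operatorname{err}_{M,N}(t):\ M\ge cm_\Delta,\ 1-\tau/2\le t\le1\}.$$

SHIP uses neither $S$ nor $\Delta$, and the bound includes the case of no shift. The main result says that its effective number of positives cannot be improved in any model.

**Theorem 2.** *Let $\mathcal M=(\mathcal P,\tau)$ be any model. For $s\ge0$ put $S=Jn's^2$ and $m^*=m+S^2/(S+J)$.*

*(i) If $\Delta\ge\Delta_0>0$ for all pairs in $\mathcal P$, then*
$$R_{\mathcal M}(s)\le C\Big[\frac1m+\frac1n+r_{\mathcal M^\circ}(cm^*,cn)\Big],$$
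*where $c,C>0$ depend only on $\tau$ and $\Delta_0$. A single estimator attains this bound for all $s$.*

*(ii) If $s\le\tau/2$, then*
$$R_{\mathcal M^\circ}(s)\ge c\Big[\frac1m+\frac1n+r_{\mathcal M}(Cm^*,Cn)\Big],$$
*where $c,C>0$ depend only on $\tau$.*

*Both statements hold for $R'$ when the term $1/n$ is replaced by $1/n'$.*

Nothing is assumed about how the model identifies the prior. Some enlargement of the model is needed in a statement of this generality: if $\mathcal P$ is a single pair, the positives are useless and no term $1/m$ arises.

For $J=1$ we have $(m+S)/2\le m^*\le m+S$. Exchanging the unlabeled samples when $n'>n$, we obtain (1). For general $J$,
$$
m^*-m\ \asymp\ \begin{cases}J\,n's^2,& n's^2\ge1,\\ J\,(n's^2)^2,& n's^2\le1.\end{cases}
$$
In particular, sufficiently many target samples of five observations each replace any number of positives in the nonparametric term.

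**Remark 2.** If the direction of $\gamma=(\gamma_j)$ were known, we could take $a=\gamma/\|\gamma\|$. The proof of Theorem 1 would then give an effective size of order $m+S$ in both regimes. Theorem 2(ii) shows that the additional factor $n's^2$ is the unavoidable cost of not knowing which way each prior has moved.

## 4 RELATED WORK

### 4.1 Methods TCPU, KM2-LS and DRPU

The closest work is Mielniczuk et al. (2026), from which we take identity (2) and the kernel projection in steps 1 and 4. For unknown $\pi$ they plug in the estimator KM2 of Ramaswamy et al. (2016). They also consider KM2-LS, which applies KM2 to the positives and the target sample. DRPU (Nakajima and Sugiyama, 2023) compares target and positive masses on level sets of a density ratio fitted to the source data.

All three methods locate $P_-$ by comparing unlabeled data with labeled positives. KM2-LS is an ordinary PU estimator, so its maximal risk is at least $r_{\mathcal M}(m,n')$. The first stage of plug-in TCPU has maximal risk at least $r_{\mathcal M}(m,n)$. At the population level its error passes to $\pi'$ multiplied by $(1-\pi')/(1-\pi)\ge\tau$. Section 5 shows that these risks can be far above (1).

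### 4.2 Mixture proportions and several unlabeled samples

For the ordinary PU problem, Blanchard et al. (2010) prove universal consistency and the absence of universal rates. Scott (2015), Ramaswamy et al. (2016) and Garg et al. (2021) give rates under conditions of anchor set type. Problems in which both classes are observed are studied by Hall and Titterington (1984), Vaz et al. (2019) and Maity et al. (2022).

That different mixtures carry information about their components is well known. Scott et al. (2013) recover both priors from two mixtures when each class is irreducible with respect to the other. Vandermeulen and Scott (2019) study identifiability from small groups of observations. Theorem 2 measures this information in labeled positives, with matching bounds for every model and with unknown mixing weights. We know of no earlier published result of this kind.

The proofs borrow several tools.

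- Signed reweighting is standard for estimating risks when the mixing weights are known (Natarajan et al., 2013; Lu et al., 2019).
- For identically distributed $\xi_i$, Lemma 2 reduces to Hoeffding's (1948) variance computation. It is akin to the less noisy comparison of channels (Körner and Marton, 1977).
- Bounds on elementary symmetric polynomials like the one in Lemma 2 appear in Tao (2023) and Han and Niles-Weed (2024).
- The lower bound estimates a series by one randomly chosen term, as in Rhee and Glynn (2015).

## 5 EXAMPLES

### 5.1 Irreducibility alone

**Corollary 1.** *Let $J=1$, and let the $\sigma$-field of $\mathcal X$ be countably generated.*

*(i) There is one base estimator such that, for every $m$, every irreducible pair with $\Delta>0$ and all $\pi\ne\pi'$ in $[\tau,1-\tau]$, SHIP satisfies*
$$\limsup_{n,n'\to\infty}\mathbb E(\hat\pi'-\pi')^2\le\frac{C}{\Delta^2m},$$
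*where $C$ depends only on $\tau$.*

*(ii) There are $\mathcal X$, $K$ and an absolute constant $c>0$ with the following property. For every $m$ and every sequence of estimators, this upper limit is at least $c$ for some irreducible pair with $\Delta\ge2/3$ and some $\pi=\pi'\in[1/4,1/2]$.*

Part (ii) is a version of the slow rate phenomenon of Blanchard et al. (2010). Part (i) shows that any shift removes it as far as labeled data are concerned. The convergence in $n$ and $n'$ is not uniform.

### 5.2 Anchor sets and smooth densities

**Corollary 2.** *Let $\tau\le1/8$, $s\le1/8$ and $k=\min(m^*,n)$.*

*(i) Let $\mathcal A$ be a countable class of sets with VC dimension at most $d$, where $d\ge1$. Let $\mathcal P$ consist of the pairs with $\Delta\ge1/2$ for which some $A\in\mathcal A$ has $P_-(A)=0$ and $P_+(A)\ge1/4$. Then*
$$R'_{\mathcal M}(s)\lesssim\frac1m+\frac1{n'}+\min\Big(1,\frac dk\Big).$$
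*For each $d$ the reverse inequality holds for some $\mathcal X$, $K$ and $\mathcal A$. The constants depend only on $\tau$.*

*(ii) Let $K$ be a Gaussian kernel on $[0,1]^p$, $\beta\in(0,1]$ and $H\ge9$. Let $\mathcal P$ consist of the irreducible pairs whose densities satisfy $|q_\pm(x)-q_\pm(y)|\le H\|x-y\|^\beta$ and $q_+\ge1/4$. Then*
$$R'_{\mathcal M}(s)\asymp\frac1m+\frac1{n'}+\Big(\frac{\log k}k\Big)^{2\beta/(2\beta+p)},$$
*with constants depending only on $\tau,\beta,H,p$ and $K$.*

*The same statements hold for $R_{\mathcal M}(s)$ with $1/n$ in place of $1/n'$.*

For $J=1$ and $n=n'\ge m$, the minimax squared errors have the following orders.

| Model | No shift | Fixed shift $s>0$ |
|---|---|---|
| Anchor sets | $\min(1,d/m)$ | $1/m+\min(1,d/n)$ |
| Hölder densities | $(\log m/m)^{2\beta/(2\beta+p)}$ | $1/m+(\log n/n)^{2\beta/(2\beta+p)}$ |

In both cases the shift moves the whole cost of dimension from the labeled to the unlabeled data.

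## 6 CONCLUSIONS AND FUTURE WORK

We have reduced prior shift estimation with unknown priors to ordinary class prior estimation, in both directions and for arbitrary models. The shift contributes about $S^2/(S+J)$ positives, and real labels are needed only to fix one scalar.

The results concern statistical limits. The constants are not optimized, and we report no experiments. For a general base estimator the sum (3) has exponentially many terms, although in Corollary 2(i) a simple weighted average can replace it (Remark 3). Open questions include which other base estimators allow this simplification, the sharp dependence on $\tau$ for rare classes, and the case of several targets with $n<Jn'$.

---

# Supplementary Materials

## A Proofs

Constants $c,C$ may change from line to line. We use Le Cam's method in the following form (Tsybakov, 2009, Chapter 2). Suppose that the estimand takes values $\epsilon$ apart under two laws of the data, or two mixtures of such laws. If their Kullback–Leibler divergence is at most $1/2$, or their $\chi^2$ divergence is at most $1$, then the minimax squared error is at least $\epsilon^2/16$.

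### A.1 Proof of Theorem 1

Put $\varepsilon^2=\Delta^{-2}(1/m+1/n)$. All errors are at most one, so events of probability at most $C\varepsilon^2$ can be discarded. We will use
$$N\ge n/9,\qquad \ell\ge n'/9,\qquad|\gamma_j|\le1/\tau,\qquad\ell\|\gamma\|^2\ge S/9 .$$

**The witness.** Let $D=\Phi(P_+)-\Phi(P)$, so that $\|D\|_{\mathcal H}=(1-\pi)\Delta\ge\tau\Delta$. Let $z_1=\|\hat D-D\|_{\mathcal H}/\|D\|_{\mathcal H}$. Since $\mathbb E\|\hat D-D\|_{\mathcal H}^2\le1/m+1/N$, we have $\mathbb Ez_1^2\le C\varepsilon^2$. Hence $\Omega_1=\{z_1\le\tau/100\}$ fails with probability at most $C\varepsilon^2$.

Put $b=\langle f,D\rangle_{\mathcal H}$. On $\Omega_1$ we have $\langle f,\hat D\rangle_{\mathcal H}=1$ and
$$\sup_x|f(x)|\le\|f\|_{\mathcal H}\le\frac2{\tau\Delta},\qquad|b-1|\le2z_1 .$$
Condition on a value of $\hat D$ in $\Omega_1$. The variables $w_j,w'_j$ are then all independent, and by (2) they have means $b\gamma_j$. Each is an average of $\ell$ independent variables bounded by $4/(\tau\Delta)$. Its variance is at most
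$$\sigma^2=\frac8{\tau^2\Delta^2\ell},$$
and its fourth central moment is at most $C\sigma^4$.

**The size of the shift.** Let $g=\langle a,\gamma\rangle$. Given also $w$, the variable $\hat g$ has mean $bg$ and variance at most $\sigma^2$. Hence $z_2=\sqrt{\ell/m}\,|\hat g-bg|$ satisfies $\mathbb E[z_2^2\mathbf 1_{\Omega_1}]\le C\varepsilon^2$. The event $\Omega_2=\Omega_1\cap\{z_2\le\tau/100\}$ therefore fails with probability at most $C\varepsilon^2$.

If $\hat M>m$, then $\ell\hat g^2>m$, and so $|bg/\hat g-1|\le z_2$. Consequently, on $\Omega_2\cap\{\hat M>m\}$,
$$|g/\hat g-1|\le2(z_2+2z_1)\le\tau/8. \tag{5}$$

**The number of positives.** We claim that there is an event $\Omega_3\subset\Omega_2$, determined by the data of steps 1 and 2, such that
$$\mathbb P(\Omega_3^c)\le C\varepsilon^2,\qquad\max(m,\hat M)\ge cm_\Delta\ \text{ on }\Omega_3. \tag{6}$$
If $m_\Delta\le2m$, take $\Omega_3=\Omega_2$. Otherwise $S\ge m$, and so $\sigma^2/\|\gamma\|^2\le C\varepsilon^2$. Conditionally on $\hat D$ in $\Omega_1$, Chebyshev's inequality gives
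$$
\mathbb P\big(\langle w,\gamma\rangle<\|\gamma\|^2/4\big)\le\frac{16\sigma^2}{\|\gamma\|^2},
$$
$$
\mathbb P\big(\|w-b\gamma\|^2>2J\sigma^2+\|\gamma\|^2\big)\le\frac{CJ\sigma^4}{(J\sigma^2+\|\gamma\|^2)^2}\le\frac{C\sigma^2}{\|\gamma\|^2}.
$$
Remove these two events from $\Omega_2$ to obtain $\Omega_3$. On $\Omega_3$ we have $\|w\|^2\le10(\|\gamma\|^2+J\sigma^2)$, and hence
$$
\ell g^2=\frac{\ell\langle w,\gamma\rangle^2}{\|w\|^2}\ge c\,\frac{(\ell\|\gamma\|^2)^2}{\ell\|\gamma\|^2+J\ell\sigma^2}\ge c\,\frac{S^2}{S+J/\Delta^2}.
$$
On the other hand, $\ell g^2\le8(\ell\hat g^2+m)$ on $\Omega_2$, and always $g^2\le J/\tau^2$. Thus
$$\ell g^2\le C\big(\ell\min(\hat g^2,J)+m\big)\le C\max(m,\hat M),$$
which proves (6).

**The error when $\hat M\le m$.** If $\Omega_3\cap\{\hat M\le m\}$ is nonempty, then $m\ge cm_\Delta$. This event contributes at most $\operatorname{err}_{m,N}(1)\le\mathcal E$ to the risk.

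**The error when $\hat M>m$.** Condition on the data of steps 1 and 2, in the event $\Omega_3\cap\{\hat M>m\}$. The pairs of group 3 and source part 5 are independent of these data. By (2), the average of the means of the virtual observations is
$$Q=P+\omega(P_+-P),\qquad\omega=\frac1J\sum_j\lambda_j\gamma_j=\frac{\rho g}{\hat g}.$$
By (5), $1-\omega\in[\tau/8,3\tau/8]$. Lemma 1 gives $Q=P_t$ with
$$1-t=(1-\omega)(1-\pi)\in[\tau^2/8,\tau/2].$$
In particular $P_++P_-\le\Gamma Q$, where $\Gamma=8/\tau^2$.

We verify the assumptions of Lemma 2. A virtual observation from target $j$ satisfies
$$\operatorname{Var}(\xi u)\le(1-\lambda_j)^2Pu^2+\lambda_j^2P'_ju^2\le\Gamma(2+3\lambda_j^2)\,Qu^2 .$$
Its mean is $Q+y_j(P_+-P_-)$, where the $y_j$ are the numbers $\lambda_j(\pi'_j-\pi)$ minus their average. Thus $\sum_jy_j=0$ and $\sum_jy_j^2\le\sum_j\lambda_j^2$.

Take $\nu=(P_+-P_-)/\sqrt{2\Gamma}$, which satisfies (4). The corresponding coefficients $x_i$ are $\sqrt{2\Gamma}\,y_j$. Since $J^{-1}\sum_j\lambda_j^2\le J/\hat g^2$, we may take
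$$V=\frac{7\Gamma J}{\min(\hat g^2,J)}.$$
The definition of $\hat M$ gives $\hat M\le L$ and $110\hat MV\le0.616L$.

Apply Lemma 2 conditionally on source part 5, and then integrate over that part. Clipping does not increase the error, so
$$\mathbb E\big[(\hat\kappa-\pi/t)^2\mid\text{data of steps 1, 2}\big]\le2\operatorname{err}_{\hat M,N}(t)\le2\mathcal E .$$
By Lemma 1 and (5),
$$|\hat\pi-\pi|\le2|\hat\kappa-\pi/t|+2(z_2+2z_1).$$
Adding the contributions of all events gives $\mathbb E(\hat\pi-\pi)^2\le C\varepsilon^2+C\mathcal E$.

**Target priors.** We have $\pi'_j=\pi+\gamma_j(1-\pi)$ and $0\le1-\gamma_j\le1/\tau$. Hence
$$|\hat\pi'_j-\pi'_j|\le|w_j-\gamma_j|+|\hat\pi-\pi|/\tau.$$
Moreover $\mathbb E[(w_j-\gamma_j)^2\mathbf 1_{\Omega_1}]\le\sigma^2+C\varepsilon^2$. As $n\ge n'$, the second bound follows. ∎

### A.2 Proof of Theorem 2

**Part (i).** Choose $T_{M,N}$ with maximal risk over $\mathcal M^\circ$ at most $r_{\mathcal M^\circ}(M,N)+1/N$. For $t\in[1-\tau/2,1]$, the pair $(P_t,P_-)$ belongs to $\mathcal P^\circ$ and $\pi/t\in[\tau/2,1-\tau/2]$.

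The function $r_{\mathcal M^\circ}$ is nonincreasing in both arguments. For all admissible priors, $m_\Delta\ge\min(1,\Delta_0^2)\,m^*$. The claims for $R$ and $R'$ now follow from Theorem 1.

**Part (ii): parametric terms.** Fix a pair in $\mathcal P$. Draw the labeled sample from $P_t$, the source from $P_{t_0}$ and target $j$ from $P_{t_j}$, where
$$t\in[1-\tau/2,\,1-\tau/4],\qquad t_0\in[1/4,3/8],\qquad t_j\in[1/2,3/4].$$
This is the instance of $\mathcal M^\circ$ with pair $(P_t,P_-)$ and priors $\pi=t_0/t$ and $\pi'_j=t_j/t$. The priors lie in $[1/4,6/7]$, and every shift is at least $1/8\ge s$.

By data processing from Bernoulli laws, $\mathrm{KL}(P_x\|P_y)\le(x-y)^2/(y(1-y))$. Change $t$ by $c/\sqrt m$, or $t_0$ by $c/\sqrt n$, or $t_1$ by $c/\sqrt{n'}$. Each change affects one sample only, and Le Cam's method gives
$$R_{\mathcal M^\circ}(s)\ge c\Big(\frac1m+\frac1n\Big),\qquad R'_{\mathcal M^\circ}(s)\ge c\Big(\frac1m+\frac1{n'}\Big). \tag{7}$$

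**Part (ii): the reduction.** Let $\tilde\pi\in[0,1]$ be an estimator for the shifted problem, with maximal risk $\bar R$ over the instances defining $R_{\mathcal M^\circ}(s)$. We turn it into an ordinary PU estimator by giving it virtual target data.

Fix a pair in $\mathcal P$ and $\pi\in[\tau,1-\tau]$. In this proof $\gamma$ denotes the known number $s/\tau\le1/2$. Note that $P_+\le P/\tau$.

*Case A: $n'\gamma^2>\tau^2/4$.* Let every target have law $Q=P+\gamma(P_+-P)$. Its prior lies in $[\pi+s,1-\tau/2]$, so this instance is admissible. Also $Q\ge P/2$.

Take independent $X\sim P$, $X^+\sim P_+$ and $B\sim\mathrm{Bernoulli}(\gamma^2)$, and put
$$\xi=\delta_X+\gamma^{-1}B\,(\delta_{X^+}-\delta_X).$$
Then $\mathbb E\xi=Q$, and for bounded $u$,
$$\mathbb E(\xi u)^2\le2Pu^2+4(P_+u^2+Pu^2)\le C\,Qu^2 .$$
Lemma 2, with all $x_i=0$, allows us to replace the $Jn'$ target observations by $L\le CJn'$ independent copies of $\xi$. One copy uses $B$ positives and one observation from $P$. Since $S>J\tau^4/4$ in this case,
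$$L\,\mathbb EB^2\le CS\le Cm^*. \tag{8}$$

*Case B: $\theta:=n'\gamma^2\le\tau^2/4$.* Let each target have law $P\pm\gamma(P_+-P)$, with independent fair signs. Since $\gamma\le\tau/2$, every choice of signs is admissible. The $J$ target samples are then i.i.d. elements of $\mathcal X^{n'}$ with law
$$Q=\tfrac12\big(P+\gamma(P_+-P)\big)^{\otimes n'}+\tfrac12\big(P-\gamma(P_+-P)\big)^{\otimes n'},$$
and the risk of $\tilde\pi$ under this mixture is at most $\bar R$.

Let $\Lambda=d(P_+-P)/dP$, so that $|\Lambda|\le1/\tau$. By the inequality between arithmetic and geometric means,
$$\frac{dQ}{dP^{\otimes n'}}(x)\ge\prod_{i=1}^{n'}\big(1-\gamma^2\Lambda(x_i)^2\big)^{1/2}\ge(1-\theta/\tau^2)^{1/2}\ge\frac12. \tag{9}$$
For symmetric $u$, the odd powers of $\gamma$ cancel:
$$Qu=P^{\otimes n'}u+\sum_{\substack{2\le k\le n'\\k\text{ even}}}\gamma^k\binom{n'}k\big((P_+-P)^{\otimes k}\otimes P^{\otimes(n'-k)}\big)u. \tag{10}$$

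We construct a virtual observation on $\mathcal X^{n'}$ with mean $Q$. It suffices to define it and bound its second moment on bounded symmetric $u$. On other functions it acts through their symmetrization, which preserves $Qu$ and does not increase $Qu^2$.

Take independent $X_i^+\sim P_+$, $X_i\sim P$ and $Y_1,\dots,Y_{2n'}\sim P$, and put $d_i=\delta_{X_i^+}-\delta_{X_i}$. Let $\eta_ku$ be the average of $u(d_1,\dots,d_k,Y_I)$ over all $I\subset\{1,\dots,2n'\}$ of size $n'-k$. This is unbiased for the integral in the $k$th term of (10), and it uses $k$ positives.

Let $u_l$ be the Hoeffding components of $u$ under $P^{\otimes n'}$. Each $d_i$ has mass zero, so only components involving all of the first $k$ arguments survive:
$$\eta_ku=\sum_{j=0}^{n'-k}\frac{\binom{n'-k}j}{\binom{2n'}j}\sum_{|I|=j}u_{k+j}(d_1,\dots,d_k,Y_I).$$
Given the $d_i$, these summands are orthogonal. If $Ph=0$, then $\mathbb E(d_ih)^2=P_+h^2+Ph^2\le(2/\tau)Ph^2$. Applying this to one argument at a time, and using $\binom{n'-k}j/\binom{2n'}j\le2^{-j}$, we get
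$$\mathbb E(\eta_ku)^2\le(2/\tau)^k\sum_j\binom{n'-k}j2^{-j}\|u_{k+j}\|^2 .$$
Since $\binom{n'}k\binom{n'-k}j=\binom{n'}{k+j}\binom{k+j}k\le2^{k+j}\binom{n'}{k+j}$, it follows that
$$\binom{n'}k\,\mathbb E(\eta_ku)^2\le(4/\tau)^k\,P^{\otimes n'}u^2. \tag{11}$$

Now draw an independent integer $B$ with $\mathbb P(B=k)=p_k=\theta^22^{-k}$ for even $k\in[2,n']$, and $B=0$ otherwise. Define
$$\xi u=u(Y_1,\dots,Y_{n'})+\mathbf 1_{\{B>0\}}\,\frac{\gamma^B}{p_B}\binom{n'}B\,\eta_Bu .$$
If $s=0$, the second term is absent. The measure $\xi$ has mass one, and $\mathbb E\xi=Q$ by (10). By (11), the bound $\gamma^{2k}\binom{n'}k\le\theta^k/k!$ and (9),
$$\mathbb E(\xi u)^2\le2\Big(1+\sum_{k\ge2}\frac{\theta^{k-2}(8/\tau)^k}{k!}\Big)P^{\otimes n'}u^2\le C\,Qu^2 .$$
Lemma 2, applied on the space $\mathcal X^{n'}$, allows us to replace the $J$ target samples by $L\le CJ$ independent copies of $\xi$. One copy uses $B$ positives and at most $3n'$ observations from $P$. Here $S=J\theta\tau^2\le J$ and $\mathbb EB^2\le6\theta^2$, so
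$$L\,\mathbb EB^2\le CS^2/J\le Cm^*. \tag{12}$$

*Conclusion of the reduction.* In either case, give $\tilde\pi$ a further $m$ real positives and $n$ real observations from $P$. Regard it as a function of the target data, form (3), and clip the result. The construction does not depend on the pair or on $\pi$. By Lemma 2, applied conditionally on the real inputs, its mean squared error is at most $2\bar R$.

It uses at most $n+CJn'\le Cn$ unlabeled observations. The number $W$ of additional positives is a sum of $L$ independent copies of the integer $B$. By (8) or (12), the mean and variance of $W$ are at most $Cm^*$. Thus
$$\mathbb P(W>\mathbb EW+m^*)\le C/m^*\le C/m.$$
On this event we output $0$ instead, so that $Cm^*$ positives always suffice. Averaging over the auxiliary randomness does not increase the risk. Therefore
$$r_{\mathcal M}(Cm^*,Cn)\le2\bar R+C/m\le C\bar R,$$
where the last step uses (7). Together with (7), this proves (ii) for $R$.

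Finally, let $\tilde\pi'_1\in[0,1]$ have maximal risk $\bar R'$. The reduction uses the risk of $\tilde\pi$ only at the instances of Case A or Case B. In Case A take $\tilde\pi=(\tilde\pi'_1-\gamma)/(1-\gamma)$, clipped to $[0,1]$. Its risk there is at most $4\bar R'$. In Case B take $\tilde\pi=\tilde\pi'_1$. Its risk there is at most
$$2\bar R'+2\gamma^2\le2\bar R'+2/n'\le C\bar R'$$
by (7). This proves (ii) for $R'$. ∎

### A.3 Proofs of Corollaries 1 and 2

It remains to bound risks in the ordinary PU problem. We use Lemmas 3 and 4, given below. Throughout this subsection $k=\min(M,N)$.

**Corollary 1(i).** Enumerate a countable algebra generating the $\sigma$-field. Use Lemma 3 with its first $k$ sets and $\alpha=k^{-1/4}$. Hoeffding's inequality gives $\mathbb EZ^2\le C\log(2k)/k$, so $\mathbb E(Z/\alpha)^2\to0$.

The algebra approximates every measurable set under $P_++P_-$. By irreducibility, it therefore contains sets with arbitrarily small $P_-(A)/P_+(A)$. Since $P_t\ge P_+/2$, we obtain $\operatorname{err}_{M,N}(t)\to0$ as $k\to\infty$, uniformly in $t\in[1-\tau/2,1]$. If $\pi\ne\pi'$, then $m_\Delta\to\infty$ as $n,n'\to\infty$, and Theorem 1 gives the claim.

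**Upper bounds in Corollary 2.** Consider independent $Y_i$, real weights $b_i$ and a countable class of VC dimension at most $d$. Symmetrization and chaining with Dudley's (1978) entropy bound give
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_ib_i\big(\mathbf 1_A(Y_i)-\mathbb P(Y_i\in A)\big)\Big|^2\le Cd\sum_ib_i^2. \tag{13}$$
In the diluted model of part (i), the anchor set has positive-class mass at least $1/8$. Lemma 3 with $\alpha=1/8$ and (13) give $r_{\mathcal M^\circ}(M,N)\le C\min(1,d/k)$.

For part (ii) we may assume $k\ge2$. Use Lemma 3 with the cells of a grid of side $h\asymp(\log k/k)^{1/(2\beta+p)}$, and $\alpha=h^p/8$. The densities are uniformly bounded, so Bernstein's inequality and a union bound give $\mathbb EZ^2\le Ch^p\log k/k$.

Irreducibility forces $q_-$ to have a zero, and the cell containing it has $P_-(A)\le Ch^{p+\beta}$. Hence
$$r_{\mathcal M^\circ}(M,N)\le C\Big(\frac{\log k}{kh^p}+h^{2\beta}\Big)\le C\Big(\frac{\log k}k\Big)^{2\beta/(2\beta+p)}.$$
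The model is compact in the uniform norm, it contains no pair with $q_+=q_-$, and the Gaussian embedding is injective. Thus $\Delta$ is bounded away from zero. Theorem 2(i) now gives both upper bounds.

**Remark 3.** In Corollary 2(i) one can avoid (3) by using $\hat Q=L^{-1}\sum_i\xi_i$ directly in Lemma 3. In the notation of A.1, the squares of its weights sum to at most $V/L\le1/\hat M$. So (13) bounds the conditional squared error of $\hat\kappa$ by $Cd/\min(\hat M,N)$, and the rest of A.1 is unchanged.

**Lower bound for anchor sets, and Corollary 1(ii).** Let $\mathcal X=\{o\}\cup\{-1,1\}^{\mathbb N}$ and $K(x,y)=\mathbf 1\{x=y=o\}$. Let $\mu$ be the uniform product measure on $\{-1,1\}^{\mathbb N}$, and let $\mu_0=\delta_o$.

Let $\chi$ range over the $2^d$ products of subsets of the first $d$ coordinates, with $\chi(o)=0$. The sets $\{\chi=1\}$ form a class $\mathcal A$ of VC dimension at most $d$. Apply Lemma 4 to the functions $\epsilon\chi$ given by the $2^d-1$ nonempty products, with
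$$\epsilon^2=\min\big(1/4,\ (d\log2)/k\big).$$
All pairs in that lemma have an anchor set in $\mathcal A$ of mass at least $1/2$, and $\Delta\ge2/3$.

Let $\mathcal M_1$ be the model defined by these two conditions, with prior bound $1/4$. We have shown that $r_{\mathcal M_1}(M,N)\ge c\min(1,d/k)$. The model $\mathcal M_1^\circ$ is contained in that of Corollary 2(i), so Theorem 2(ii) gives the lower bound.

For Corollary 1(ii), take $d=M=m$ and $N=n+n'\ge m$. Then $\epsilon=1/2$, and the finite family of instances does not depend on $N$. One of its members therefore has risk at least $c$ along a subsequence.

**Lower bound for smooth densities.** Let $\mu$ be uniform on $[0,1]^p$, and let $\mu_0$ have density $8(x_1-1/2)_+$. Divide $\{x_1\le1/2\}$ into $I=h^{-p}/2$ cells of side $h\asymp(\log k/k)^{1/(2\beta+p)}$, where $1/h$ is even.

Fix a smooth function supported inside the unit cube, with integral zero, maximum one and absolute value at most one. Let $\varphi_i$ be its rescaling to cell $i$, multiplied by $\epsilon=c_1h^\beta$. For sufficiently small $c_1=c_1(\beta,p)$, the Hölder constant of $\varphi_i$ is at most one, $\epsilon\le1/2$, and $k\epsilon^2h^p\le\log(I+1)$.

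The pairs in Lemma 4 then have Hölder constants at most $9$ and $q_+\ge1/2$, and $q_-$ has a zero. Let $\mathcal M_1$ be the model defined by these conditions, with prior bound $1/4$. Lemma 4 gives $r_{\mathcal M_1}(M,N)\ge ch^{2\beta}$. Since $\mathcal M_1^\circ$ is contained in the model of Corollary 2(ii), Theorem 2(ii) completes the proof. ∎

### A.4 Lemmas 3 and 4 and their proofs

Both lemmas use standard arguments. The first analyzes a variant of the ratio estimator of Blanchard et al. (2010) and Scott (2015). The second hides an extremum in one of many places, as in lower bounds for the maximum of a function (Lepski, 1993).

**Lemma 3.** *Let $P=\kappa Q+(1-\kappa)P_-$ with $\kappa\in[0,1]$. Let $\mathcal A$ be a countable class of sets and $\alpha>0$. For a probability measure $\hat P$ and a signed measure $\hat Q$, put*
$$T=1\wedge\inf\Big\{\frac{\hat P(A)}{\hat Q(A)}:\ A\in\mathcal A,\ \hat Q(A)\ge\frac\alpha2\Big\},$$
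$$Z=\sup_{A\in\mathcal A}\big(|\hat P(A)-P(A)|+|\hat Q(A)-Q(A)|\big).$$
*Then, with $\inf\emptyset=\infty$,*
$$|T-\kappa|\le\frac{2Z}\alpha+2\inf\Big\{\frac{P_-(A)}{Q(A)}:\ A\in\mathcal A,\ Q(A)\ge\alpha\Big\}.$$

*Proof.* The bound is trivial if $Z>\alpha/2$, so suppose that $Z\le\alpha/2$. For every $A\in\mathcal A$,
$$|\hat P(A)-\kappa\hat Q(A)-(1-\kappa)P_-(A)|\le Z.$$
This gives $T\ge\kappa-2Z/\alpha$. If $Q(A)\ge\alpha$, then $\hat Q(A)\ge Q(A)/2\ge\alpha/2$. The same inequality then gives $T\le\kappa+2P_-(A)/Q(A)+2Z/\alpha$. ∎

**Lemma 4.** *Let $\mu,\mu_0$ be probability measures. Let $\varphi_1,\dots,\varphi_I$ be orthogonal in $L^2(\mu)$ and vanish $\mu_0$-almost everywhere, with $\mu\varphi_i=0$, $|\varphi_i|\le\epsilon\le1/2$ and $\mu\varphi_i^2\le v$. Suppose that $\mathcal P$ contains $(\mu,\mu_0)$ and, for every $i$, the pairs*
$$\Big(\mu,\ \frac{\mu_0+(\epsilon-\varphi_i)\mu}{1+\epsilon}\Big),\qquad\Big((1+\varphi_i)\mu,\ \frac{(1+\epsilon)\mu_0+(\epsilon-\varphi_i)\mu}{1+2\epsilon}\Big).$$
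*If $v\min(M,N)\le\log(I+1)$, then $r_{\mathcal M}(M,N)\ge\epsilon^2/144$.*

*Proof.* The null instance is $(\mu,\mu_0)$ with prior $1/2$, so that $P=(\mu+\mu_0)/2$.

If $N\le M$, use the first family with prior $(1-\epsilon)/2$. The positive law is unchanged, and the unlabeled law becomes $(1-\varphi_i)P$. If $M<N$, use the second family with prior $1/(2(1+\epsilon))$. The unlabeled law is unchanged, and the positive law becomes $(1+\varphi_i)\mu$.

In both cases the prior lies in $[1/4,1/2]$ and differs from $1/2$ by at least $\epsilon/3$. By orthogonality, the $\chi^2$ divergence of the uniform mixture over $i$ from the null is at most
$$\frac{e^{v\min(M,N)}-1}I\le1.$$
Le Cam's method gives the claim. ∎
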